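# The cost of unknown surrogate roles for prediction in semi-supervised linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogates may be recorded before or after an outcome that is expensive to label. Chen, Yan and Zhang (2026) showed that, in a Gaussian linear model, these temporal roles are irrelevant for estimating the prediction parameter. We study how far this conclusion extends when only the conditional means are required to be linear. We first consider the local asymptotic minimax risk of a single prediction at regular elliptical errors independent of the covariates. When the roles are unknown, no estimator has risk below $\rho\approx0.48$ times the variance of their estimator, however large the unlabeled sample, and the constant $\rho$ is sharp. When some surrogate is informative and the two sample sizes are comparable, knowing the roles strictly lowers the risk if and only if the errors are non-Gaussian. For contaminated normal errors and abundant unlabeled data, the role of one surrogate can lower the risk by an arbitrarily large factor. Finally, in a discrete model with $p$ covariates, $n$ labels and $N\ge p$ observations, the minimax prediction error is of order $p/N$ if the role of the surrogate is known and $p/N+1/n$ if it is not.

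## 1 Introduction

In studies based on health records, the outcome $Y$ is often ascertained for only a few subjects, whereas covariates $X$ and surrogates $S$ are recorded for everyone. Some surrogates, such as early biomarkers, precede the outcome. Others, such as billing codes, follow it. Establishing which is which can be laborious, so it matters whether the effort improves estimation.

*Efficiency with surrogates.* Chen, Yan and Zhang (2026) examined this question for the coefficient $\theta$ in the regression of $Y$ on $X$. Under joint Gaussianity, their surrogate-assisted EM (SAEM) estimator attains the Cramér–Rao bound, and its value does not depend on the roles assigned to the surrogates. They concluded that roles need not be known when the aim is prediction. Their extension to non-Gaussian data guarantees no loss relative to supervised estimation, but gives no lower bound. Nonparametric bounds are available (Robins, Rotnitzky and Zhao, 1994; Kallus and Mao, 2025; Xu, Witten and Shojaie, 2025), but they concern models in which temporal order restricts nothing.

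*Temporal and causal order.* Schölkopf et al. (2012) and von Kügelgen et al. (2020) argued that causes and effects of the outcome contribute differently to semi-supervised learning. Mesters et al. (2026) studied identification of a causal order from linearity and mean independence. Once a conditional mean model is known to be correct, weighting can improve efficiency (Chamberlain, 1987; Müller, Schick and Wefelmeyer, 2006). These results do not say how much of the improvement is available without knowing which regressions are the correct ones.

*Unions of models.* Unknown roles lead to a union of models. Robins and Rotnitzky (2001) discussed regular estimation over unions, and Cai and Low (2004) obtained minimax bounds for unions of convex sets in white noise. Zhao (2026) quantified the cost of an unknown graph for confidence intervals in Gaussian models. There the target changes with the graph, whereas $\theta$ is the same functional under every assignment of roles.

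We show that the irrelevance of temporal roles is special to Gaussian errors. For regular elliptical errors and a single prediction, Theorem 1 shows that without the roles the local minimax risk is at least about half the variance of SAEM. Theorem 2 shows that, with an informative surrogate and comparable sample sizes, the roles have strictly positive value at every non-Gaussian law in this class. Theorem 3 shows that their value can be an arbitrarily large factor and that the constant in Theorem 1 cannot be raised. Theorem 4 gives a discrete example in which they change the minimax rate. Both lower bounds for unknown roles rest on the fact that the forward and reverse regressions impose different restrictions. Two laws that are hard to distinguish can therefore satisfy one each and still have well separated values of $\theta$.

## 2 Semi-supervised linear regression with known and unknown roles

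Let $X\in\mathbb R^p$, $S\in\mathbb R^d$ and $Y\in\mathbb R$. We observe $(X_i,S_i,Y_i)$ for $i\in\mathcal I$ and $(X_i,S_i)$ for $i\in\mathcal J$, independently from one law $P$. Put $n=|\mathcal I|$, $m=|\mathcal J|$ and $N=n+m$. In asymptotic statements, $p$ and $d$ are fixed, $n\to\infty$ and $m/N\to\tau\in[0,1]$.

An assignment of roles is a set $A\subseteq[d]=\{1,\dots,d\}$ of pre-outcome surrogates. Let $\mathcal M_A$ consist of the laws with finite fourth moments and nonsingular second-moment matrix for which

$$
E(S_A\mid X),\qquad E(Y\mid X,S_A),\qquad E(S_{A^c}\mid X,S_A,Y)\qquad\text{are linear.}\tag{2.1}
$$

This is the three-equation model of Chen, Yan and Zhang (2026) with its conditional means correctly specified. Some such condition is needed to give the roles content, because equations that are merely least-squares projections define the same model for every $A$. The target is $\theta(P)=E_P(XX^\top)^{-1}E_P(XY)$.

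The analyst knows that $P\in\mathcal M_A$ for some $A$ in a nonempty family $\mathcal A$. Known roles correspond to $\mathcal A=\{A\}$, and unknown roles to the family $\mathcal A_*$ of all subsets. We say that $\mathcal A$ *fixes the role of $S_j$* if $j$ belongs to all of its members or to none. We compare these states of knowledge near a law $P_0$ of the following kind.

**Assumption 1 (Regular elliptical errors).** Under $P_0$, $(S^\top,Y)^\top=B^\top X+W$, where $X$ and $W=(W_S^\top,W_Y)^\top$ are independent with finite fourth moments, and $\Sigma_X=E(XX^\top)$ is nonsingular. The vector $W$ is elliptically symmetric about zero. It has a positive density $f$ with finite Fisher information, that is, $\sqrt f\in H^1(\mathbb R^{d+1})$.

The assumption covers Gaussian errors, contaminated normal errors, and $t$ errors with more than four degrees of freedom. By reflection symmetry, a linear form in $W$ that is uncorrelated with some other linear forms has conditional mean zero given them. Hence $P_0$ belongs to every $\mathcal M_A$.

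Let $b$ be the coefficient in the regression of $W_Y$ on $W_S$, and call $S_j$ *informative* if $b_j\ne0$. Define

$$
e=W_Y-b^\top W_S,\qquad \nu^2=\operatorname{var}(W_Y),\qquad \nu_S^2=\operatorname{var}(e),\qquad V=(1-\tau)\nu^2+\tau\nu_S^2 .
$$

We estimate the prediction $\psi(P)=x_0^\top\theta(P)$ at a fixed $x_0\neq0$, scaled so that $x_0^\top\Sigma_X^{-1}x_0=1$.

A *local sequence with score $h$* is a sequence of laws $P_n$ with uniformly bounded fourth moments whose densities satisfy $\sqrt n(\sqrt{p_n}-\sqrt{p_0})\to h\sqrt{p_0}/2$ in $L^2$. The local asymptotic minimax risk is $R(\mathcal A)=\inf_{\hat\psi}R(\hat\psi;\mathcal A)$, where

$$
R(\hat\psi;\mathcal A)=\sup_{A\in\mathcal A}\ \sup_{(P_n)\subset\mathcal M_A}\ \lim_{M\to\infty}\limsup_{n\to\infty}E_n\min\big[M,\ n\{\hat\psi-\psi(P_n)\}^2\big]
$$

and the inner supremum is over local sequences. As usual in this definition, estimators may depend on $P_0$. An estimator is *regular over $\mathcal A$* if $\sqrt n\{\hat\psi-\psi(P_n)\}$ has the same limit law along all these sequences.

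We write $E$ and $E_n$ for expectations under $P_0$ and $P_n$, and $\|\cdot\|$ for the $L^2(P_0)$ norm. The vector $W$ is always formed with the coefficient $B$ of $P_0$. The variable $Z$ is standard normal, with distribution function $\Phi$ and quantiles $z_\alpha$.

## 3 Role-assisted estimators

Suppose in this section that $\tau<1$. Put $\ell=x_0^\top\Sigma_X^{-1}X$, so that $E\ell^2=1$, and let $\Pi F=E(F\mid X,S)$. For centered $F,F'\in L^2(P_0)$, define

$$
G_n(F)=\sqrt n\Big\{\frac1n\sum_{i\in\mathcal I}(F-\Pi F)_i+\frac1N\sum_{i\in\mathcal I\cup\mathcal J}(\Pi F)_i\Big\},\qquad
\langle F,F'\rangle_\tau=E\{F(F'-\tau\Pi F')\}.
$$

This inner product is the limiting covariance of $G_n$. Its norm $\|\cdot\|_\tau$ is equivalent to $\|\cdot\|$.

The SAEM estimator can be written as $\hat\theta=\hat\theta_{\rm sup}+(\hat\alpha-\hat\alpha_L)\hat b$; see Chen, Yan and Zhang (2026, proof of Theorem 4). Here $\hat\theta_{\rm sup}$ is the labeled least-squares estimator, and $\hat\alpha$ and $\hat\alpha_L$ regress $S$ on $X$ in the full and labeled samples. The vector $\hat b$ is the coefficient of $S$ in the labeled regression of $Y$ on $(X,S)$. Since $\hat b\to b$ in probability, under $P_0$ we have

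$$
\sqrt n\{x_0^\top\hat\theta-\psi(P_0)\}=G_n(\varphi)+o_p(1),\qquad \varphi=\ell W_Y,\qquad\|\varphi\|_\tau^2=V.\tag{3.1}
$$

Known roles supply control variates. Given $A$, let $U_2=W_A$ and $U_3=(W_A,W_Y)$. Let $\varepsilon_2$ be the residual of $W_Y$ on $U_2$, and $\varepsilon_3$ the residual of $W_{A^c}$ on $U_3$. Define

$$
\mathcal C_A=\big\{\ell\,[\varepsilon_2\,g_2(U_2)+\varepsilon_3^\top g_3(U_3)]:\ g_2,g_3\text{ bounded, even and centered}\big\}.
$$

This is a subspace of $\mathcal H=\{\ell\,h_0(W):h_0\text{ odd and square integrable}\}$. The space $\mathcal H$ contains $\varphi$ and is mapped into itself by $\Pi$. For $c\in\mathcal H$, set

$$
\hat\psi_c=x_0^\top\hat\theta+n^{-1/2}G_n(c).
$$

**Proposition 1.** *Let Assumption 1 hold and $\tau<1$. Along a local sequence with score $h$,*

$$
\sqrt n\{\hat\psi_c-\psi(P_n)\}\xrightarrow{d}\mathcal N\big(E(ch),\ \|\varphi+c\|_\tau^2\big),
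$$

*and the limits for finitely many $c$ are jointly normal. If $P_n\in\mathcal M_A$ and $c\in\mathcal C_A$, then $E(ch)=0$.*

We write $V_A=\inf_{c\in\mathcal C_A}\|\varphi+c\|_\tau^2$ for the smallest variance that these estimators can approach.

## 4 Theory

### 4.1 Upper and lower bounds under unknown roles

Define

$$
\rho=\sup_{a>0}\ a^2E\{1-\tanh(a^2+aZ)\}\approx0.48 .
$$

This is the largest Bayes risk of a symmetric two-point prior for a normal mean with unit variance.

**Theorem 1.** *Let Assumption 1 hold, and let $\mathcal A$ contain $\emptyset$ and $[d]$.*

*(i) For every $\tau\in[0,1]$, $\ \rho V\le R(\mathcal A)\le V$.*

*(ii) Let $\tau\in[0,1]$ and $\alpha\in(0,1/2)$. Suppose that the interval $\hat\psi\pm L/\sqrt n$, with $L$ constant, has asymptotic coverage at least $1-\alpha$ along every local sequence in $\mathcal M_\emptyset$ or $\mathcal M_{[d]}$. Then $L\ge z_{1-\alpha}\sqrt V$.*

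*(iii) If $\tau<1$, the limit law of every estimator that is regular over $\mathcal A$ has variance at least $V$.*

**Remark 1 (Comparison with existing bounds).** Part (iii) extends the efficiency of SAEM from Gaussian to elliptical errors, provided that the roles are unknown. It does not follow from the nonparametric bound, whose least favorable alternatives need not satisfy (2.1) for any $A$. Parts (i) and (ii) require no regularity. A procedure that selects or averages over roles can divide the local minimax risk by at most $1/\rho\approx2.1$. It can shorten a fixed-length 95% interval by at most about 16%. The bounds apply even if all surrogates come from one visit and only the timing of that visit is in doubt.

### 4.2 The impact of knowing the roles

**Theorem 2.** *Let Assumption 1 hold, with $\tau\in(0,1)$ and $b\ne0$. Then $R(\{A\})=V_A$ for every $A$, and the following statements hold.*

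*(i) If $W$ is Gaussian, then $R(\mathcal A)=V$ for every $\mathcal A$.*

*(ii) If $W$ is not Gaussian, then $R(\{A\})<R(\mathcal A_*)$ for every $A$. Moreover, whenever $\mathcal A$ fixes the role of an informative surrogate, some estimator that is regular over $\mathcal A$ has asymptotic variance below $V$.*

**Remark 2 (Source of the gain).** For non-Gaussian elliptical errors, the size of an earlier variable predicts the variance of later residuals. The roles determine which residual may be weighted by which variable. For $A=[d]$, the Cauchy–Schwarz inequality gives the familiar weighted form

$$
V_{[d]}=(1-\tau)(\nu^2-\nu_S^2)+\big[E\{1/\operatorname{var}(e\mid W_S)\}\big]^{-1}.
$$

The variance $V$ has $\nu_S^2$ in place of the last term. For $t$ errors with $k$ degrees of freedom, that term equals $\nu_S^2(k-2)(k+d)/\{k(k+d-2)\}$.

The gain is moderate for $t$ errors, but it is unbounded in every total variation neighborhood of a Gaussian law with an informative surrogate.

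**Theorem 3.** *Fix $\pi\in(0,1)$ and a positive definite $\Sigma$ for which $b_j\ne0$. Let Assumption 1 hold with*

$$
W\sim(1-\pi)\,\mathcal N(0,\Sigma)+\pi\,\mathcal N(0,\delta^2\Sigma),\qquad\delta\in(0,1],
$$

*and let $\tau\in[0,1]$. Then $V$ is bounded away from zero uniformly in $(\delta,\tau)$, and the following statements hold.*

*(i) If $\mathcal A$ fixes the role of $S_j$, then $R(\mathcal A)\le C(1-\tau+\delta)$, where $C$ depends only on $\Sigma$ and $\pi$.*

*(ii) As $\delta\to0$ and $\tau\to1$, $\ R(\mathcal A_*)/V\to\rho$.*

Thus the constant in Theorem 1(i) is the best possible for every $p$ and $d$. Learning the role of $S_j$ reduces the risk by a factor that tends to infinity, whichever role it turns out to have.

### 4.3 A separation in rates

We now leave Assumption 1 and consider finite samples. Let $d=1$, and let $X$ be uniform on the standard basis of $\mathbb R^p$, so that it indicates one of $p$ strata. Let $\mathcal P$ consist of all laws under which, in each stratum, $(S,Y)$ has support equal to the hexagon

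$$
H=\{\pm(2,1),\ \pm(1,2),\ \pm(1,-1)\}.
$$

Put $\mathcal P_{\rm pre}=\mathcal P\cap\mathcal M_{\{1\}}$ and $\mathcal P_{\rm post}=\mathcal P\cap\mathcal M_\emptyset$. The minimax excess prediction error over $\mathcal Q\subseteq\mathcal P$ is

$$
\mathfrak R(\mathcal Q)=\inf_{\tilde\theta}\sup_{P\in\mathcal Q}\ p^{-1}E_P\|\tilde\theta-\theta(P)\|_2^2 .
$$

**Theorem 4.** *Let $n\ge2$ and $N\ge p$. For $\mathcal Q=\mathcal P_{\rm pre}$ and for $\mathcal Q=\mathcal P_{\rm post}$,*

$$
\frac{p}{288N}\le\mathfrak R(\mathcal Q)\le\frac{16p}{N},
$$

*whereas*

$$
\max\Big(\frac p{288N},\frac1{32n}\Big)\le\mathfrak R(\mathcal P_{\rm pre}\cup\mathcal P_{\rm post})\le\frac{32p}N+\frac{12}n .
$$

**Remark 3 (Three rates).** In this model, $E(Y\mid X)=E(S\mid X)/2$ if the surrogate is pre-outcome, and $E(Y\mid X)=2E(S\mid X)$ if it is post-outcome. With the role known, an unlabeled observation is worth a labeled one up to a constant factor. With the role unknown, no amount of unlabeled data removes the term $1/n$. This term is paid once, and not once per coefficient. By contrast, at the uniform law on $H$ and for fixed $p$, the asymptotic prediction error of SAEM is at least $3p/(2n)$. The example relies on the known support, which makes one variable a function of the other at the extreme points.

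## 5 Discussion

Our results are consistent with the theorems of Chen, Yan and Zhang (2026), and they mark the limits of the accompanying advice. For regular elliptical errors and a single prediction, SAEM is within a factor of about two of optimal as long as the roles are unknown. Larger improvements require information about the roles.

Several questions remain. First, the estimators behind Theorems 2 and 3 are tuned to $P_0$, and we have not constructed versions that adapt to the error law. Second, the strict inequality in Theorem 2 is proved only for $\tau\in(0,1)$, and the exact value of $R(\mathcal A_*)$ at a given non-Gaussian law is not known to us. Third, it would be useful to know how the term $1/n$ in Theorem 4 can grow with the number of surrogates.

## References

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

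Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32, 552–576.

Casella, G. and Strawderman, W. E. (1981). Estimating a bounded normal mean. *Ann. Statist.* 9, 870–878.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34, 305–334.

Chen, K., Yan, Z. and Zhang, Y. (2026). The roles of pre- and post-outcome surrogates in semi-supervised linear regression. arXiv:2611.36317.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Kallus, N. and Mao, X. (2025). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. *J. R. Stat. Soc. B* 87.

Kelker, D. (1970). Distribution theory of spherical distributions and a location-scale parameter generalization. *Sankhyā A* 32, 419–430.

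Mesters, G., Ribot, A., Seigal, A. and Zwiernik, P. (2026). Causal discovery under mean independence and linearity. arXiv:2605.04381.

Müller, U. U., Schick, A. and Wefelmeyer, W. (2006). Imputing responses that are not missing. In *Probability, Statistics and Modelling in Public Health*. Springer.

Robins, J. M. and Rotnitzky, A. (2001). Comment on a paper by P. J. Bickel and J. Kwon. *Statist. Sinica* 11, 920–936.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89, 846–866.

Schölkopf, B., Janzing, D., Peters, J., Sgouritsa, E., Zhang, K. and Mooij, J. (2012). On causal and anticausal learning. *Proc. ICML*.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

von Kügelgen, J., Mey, A., Loog, M. and Schölkopf, B. (2020). Semi-supervised learning, causality and the conditional cluster assumption. *Proc. UAI*.

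Xu, Z., Witten, D. and Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.

Zhao, R. (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.

---

# Supplementary material

## S1 Auxiliary lemmas

Assumption 1 holds throughout this section. We use Le Cam's third lemma and two standard facts about a local sequence with score $h$ (van der Vaart, 1998, Chapters 6 and 25). First, the log likelihood ratio of $n$ observations is $n^{-1/2}\sum_i h_i-\|h\|^2/2+o_p(1)$ under $P_0$. Second, the induced laws of $(X,S)$ are differentiable in quadratic mean with score $\Pi h$.

For $\tau<1$, put $D=I-\tau\Pi$, so that $D^{-1}=I-\Pi+(1-\tau)^{-1}\Pi$. Adding the labeled and unlabeled contributions, the log likelihood ratio of all the data is

$$
G_n(u)-\tfrac12\|u\|_\tau^2+o_p(1),\qquad u=D^{-1}h.\tag{S1}
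$$

Note that $E(Fh)=\langle F,u\rangle_\tau$. Let $\mathcal T_A$ be the orthogonal complement of $\mathcal C_A$ in $(\mathcal H,\langle\cdot,\cdot\rangle_\tau)$.

**Lemma S1.** *Along a local sequence with score $h$, $\sqrt n\{\psi(P_n)-\psi(P_0)\}\to E(\varphi h)$. If $P_n\in\mathcal M_A$, then $E(ch)=0$ for all $c\in\mathcal C_A$.*

*Proof.* Let $F$ have at most quadratic growth. Then $F\sqrt{p_n}$ is bounded in $L^2$ and converges in measure to $F\sqrt{p_0}$, so it converges weakly. Hence

$$
\sqrt n(E_nF-EF)=\int\sqrt n(\sqrt{p_n}-\sqrt{p_0})\,F\,(\sqrt{p_n}+\sqrt{p_0})\to E(Fh).\tag{S2}
$$

The first claim follows because $\theta(P_n)-\theta(P_0)=E_n(XX^\top)^{-1}E_n(XW_Y)$.

For the second claim, it suffices to take $c=\ell\varepsilon g(U_k)$, where $\varepsilon$ is a coordinate of $\varepsilon_k$. Put $\bar U=(X,U_k)$. By (2.1), $E_n(\varepsilon\mid\bar U)=\beta_n^\top\bar U$, where $\beta_n=E_n(\bar U\bar U^\top)^{-1}E_n(\bar U\varepsilon)$. By (S2), $\beta_n=O(n^{-1/2})$. Also $E\{\bar U\ell g(U_k)\}=0$, because $X$ is independent of $W$ and $g$ is centered and even. Therefore

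$$
\sqrt nE_nc=\sqrt n\,\beta_n^\top E_n\{\bar U\ell g(U_k)\}\to0 .
$$

By (S2), the same limit equals $E(ch)$. ∎

The next lemma is a converse. It produces laws that satisfy (2.1) exactly.

**Lemma S2.** *(a) Let $h\in\mathcal H$ satisfy $E(ch)=0$ for all $c\in\mathcal C_A$. Then there are functions $\tilde h$, arbitrarily close to $h$ in $L^2(P_0)$, all of whose real multiples are scores of local sequences in $\mathcal M_A$.*

*(b) Let $h$ and $h'$ be as in (a) for $A=[d]$ and $A=\emptyset$, respectively, and suppose that $\Pi h=\Pi h'$. Then the two sequences can be chosen to have the same law of $(X,S)$ for every $n$.*

*Proof.* Write $h=\ell h_0(W)$. Extend the notation of Section 3 by letting $U_1$ be empty, $\varepsilon_1=W_A$ and $U_4=W$. Each $\varepsilon_k$ is a linear function of $W$ that is determined by $U_{k+1}$, and $E(\varepsilon_k\mid U_k)=0$. We write $\varepsilon_k(\mu)$ for its value at a vector $\mu$. Empty blocks are omitted.

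**Step 1. Remove a translation.** For $k=2,3$, the function $E(\varepsilon_kh_0\mid U_k)$ is even. It is orthogonal to all bounded, even, centered functions, so it is constant. Thus, with $\mu=E(Wh_0)$,

$$
E(\varepsilon_kh_0\mid U_k)=\varepsilon_k(\mu),\qquad k=1,2,3.
$$

Let $s_\mu=-\mu^\top\nabla f/f$. For smooth compactly supported $g$, integration by parts gives

$$
E\{\varepsilon_kg(U_k)s_\mu\}=\varepsilon_k(\mu)Eg(U_k)+E\{\varepsilon_k\,\partial_\mu g(U_k)\}=\varepsilon_k(\mu)Eg(U_k).
$$

Hence the odd function $r=h_0-s_\mu$ satisfies $E(\varepsilon_kr\mid U_k)=0$. Put $r_k=E(r\mid U_{k+1})-E(r\mid U_k)$ and $\xi_k=(1,\varepsilon_k^\top)^\top$. Then $r=r_1+r_2+r_3$ and $E(\xi_kr_k\mid U_k)=0$.

**Step 2. Truncate.** Let $I_k=1\{\|\varepsilon_k\|_2\le1\}$ and $M_k=E(I_k\xi_k\xi_k^\top\mid U_k)$. Since $f>0$, $M_k$ is positive definite almost surely. Let $\Omega_L$ be the event that $\lambda_{\min}(M_k)\ge1/L$ and $E(\|\xi_k\|_2^2\mid U_k)\le L$. With $r_k^K=r_k1\{|r_k|\le K\}$, define

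$$
\tilde r_k=1_{\Omega_L}\big\{r_k^K-I_k\,\xi_k^\top M_k^{-1}E(\xi_kr_k^K\mid U_k)\big\}.
$$

This is a bounded function of $U_{k+1}$, and $E(\xi_k\tilde r_k\mid U_k)=0$. On $\Omega_L$,

$$
\|E(\xi_kr_k^K\mid U_k)\|_2^2\le L\,E\{(r_k^K-r_k)^2\mid U_k\}.
$$

Therefore $\tilde r_k\to r_k$ in $L^2$ as first $K\to\infty$ and then $L\to\infty$. Let $\tilde\ell$ be a bounded truncation of $\ell$.

**Step 3. Tilt and translate.** Keep the law of $X$. For small $|t|$, draw $W^\circ$ given $X$ from the density

$$
f(w)\prod_{k=1}^3\{1+t\tilde\ell\,\tilde r_k(w)\},\tag{S3}
$$

and set $W=W^\circ+t\ell\mu$. The $k$th factor changes only the conditional law of $U_{k+1}$ given $(X,U_k)$, and it leaves the conditional mean of $\varepsilon_k$ at zero. After the translation, that conditional mean is $t\ell\,\varepsilon_k(\mu)$, which is linear in $X$. The resulting law lies in $\mathcal M_A$, and its fourth moments are bounded uniformly in small $t$.

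The square root of (S3) is $\sqrt f\{1+t\tilde\ell\sum_k\tilde r_k/2+O(t^2)\}$, with a uniform remainder. Translation by $t\ell\mu$ is unitary and strongly continuous on $L^2(P_X\times{\rm Leb})$. By dominated convergence, the translate of $\sqrt f$ has $L^2$ derivative $\ell s_\mu\sqrt f/2$ at $t=0$. The path therefore has score $\tilde h=\ell s_\mu+\tilde\ell\sum_k\tilde r_k$. Taking $t=\lambda/\sqrt n$ for large $n$, and $t=0$ otherwise, proves (a).

**Step 4. Match the marginals.** Use primes for the objects built from $h'$. Since $\Pi h=\Pi h'$, we have $\mu_S=\mu_S'$. The function $\Pi s_\mu$ depends only on $\mu_S$, because $\int\partial_yf\,dy=0$. Hence $r_1=\Pi r=\Pi r'$.

Let $q_t(X,W_S)$ be the image under $\Pi$ of the product of tilting factors for $h'$. Then $E(q_t\mid X)=1$, $E(W_Sq_t\mid X)=0$, and uniformly

$$
q_t=1+t\tilde\ell\,\Pi\sum_k\tilde r_k'+O(t^2).
$$

Use $q_t$ as the first factor in (S3) for $h$. The path remains in $\mathcal M_{[d]}$, and its score still approximates $h$. The two laws of $(X,W_S^\circ)$ now coincide, and both are translated by $t\ell\mu_S$. ∎

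**Lemma S3 (The two orders share no restriction).** *The closures of $\mathcal C_{[d]}$ and $\mathcal C_\emptyset$ intersect only in zero. Consequently, for $\tau<1$, $\mathcal T_{[d]}+\mathcal T_\emptyset$ is dense in $\mathcal H$.*

*Proof.* Let $\gamma=E(W_SW_Y)/\nu^2$. The conditional variance of $e$ given $W_S$ is positive, and the conditional covariance of $W_S$ given $W_Y$ is positive definite. By completeness of the corresponding weighted $L^2$ spaces, elements of the two closures have the forms $\ell e\,g(W_S)$ and $\ell(W_S-\gamma W_Y)^\top\bar g(W_Y)$, with $g$ and $\bar g$ even. Since $f>0$, a common element yields

$$
(y-b^\top s)\,g(s)=(s-\gamma y)^\top\bar g(y)\qquad\text{for Lebesgue-almost all }(s,y).
$$

Choose affinely independent $s_0,\dots,s_d$ for which this holds for almost all $y$. Subtracting the equations shows that each $(s_i-s_0)^\top\bar g(y)$ is affine in $y$. Thus $\bar g$ is affine and even, so it equals a constant vector $v$.

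Comparing coefficients of $y$ shows that $g$ equals the constant $\lambda=-\gamma^\top v$. The remaining terms give $v=-\lambda b$, and hence $\lambda=\lambda\gamma^\top b$. Since $\gamma^\top b=1-\nu_S^2/\nu^2<1$, we obtain $\lambda=0$. The last claim follows by taking orthogonal complements. ∎

**Lemma S4 (A hard pair of sequences).** *Let $\tau\in[0,1]$ and $a_0>0$. There are pairs $(a,\Delta)$ arbitrarily close to $(a_0,a_0\sqrt V)$, and local sequences $P_n\in\mathcal M_{[d]}$ and $P_n'\in\mathcal M_\emptyset$, such that*

$$
\sqrt n\{\psi(P_n)-\psi(P_n')\}\to2\Delta,\qquad\log\Lambda_n\xrightarrow{d}\mathcal N(-2a^2,4a^2)\ \text{ under }P_n'.
$$

*Here $\Lambda_n$ is the likelihood ratio of all the data under $P_n$ relative to $P_n'$.*

*Proof.* Suppose first that $\tau<1$. By Lemma S3, choose $u\in\mathcal T_{[d]}$ and $u'\in\mathcal T_\emptyset$ with $u-u'$ close to $2a_0\varphi/\sqrt V$. Apply Lemma S2(a) to $Du$ and $Du'$, and write the resulting scores as $D\tilde u$ and $D\tilde u'$. By (S1), Le Cam's third lemma and Lemma S1, the claim holds with $a=\|\tilde u-\tilde u'\|_\tau/2$ and $\Delta=\langle\varphi,\tilde u-\tilde u'\rangle_\tau/2$.

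Now let $\tau=1$, so that $V=\nu_S^2$. Apply Lemma S3 with the ordinary inner product. It gives $h,h'\in\mathcal H$, orthogonal to $\mathcal C_{[d]}$ and $\mathcal C_\emptyset$ respectively, with $h-h'$ close to $2a_0\ell e/\nu_S$. Replace $h$ by $h-\Pi(h-h')$. Orthogonality is preserved because $\Pi$ annihilates $\mathcal C_{[d]}$. The approximation is preserved because $\Pi(\ell e)=0$.

We now have $\Pi h=\Pi h'$. By Lemma S2(b), the unlabeled data cancel from $\Lambda_n$. The expansion for the labeled sample gives the claim with $a=\|\tilde h-\tilde h'\|/2$ and $\Delta=E\{\varphi(\tilde h-\tilde h')\}/2$. ∎

**Lemma S5 (Limit experiment).** *Let $\tau<1$ and $R(\hat\psi;\mathcal A)<\infty$. On some probability space there are a variable $T$ and a centered Gaussian process $G$ with covariance $\langle\cdot,\cdot\rangle_\tau$ such that, with $L_u=\exp\{G(u)-\|u\|_\tau^2/2\}$,*

$$
E\{L_u(T-\langle\varphi,u\rangle_\tau)^2\}\le R(\hat\psi;\mathcal A)\qquad\text{for all }u\in\textstyle\bigcup_{A\in\mathcal A}\mathcal T_A.\tag{S4}
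$$

*Moreover, along one fixed subsequence and under any local sequence with score $Du$, $\sqrt n\{\hat\psi-\psi(P_n)\}$ converges to the law of $T-\langle\varphi,u\rangle_\tau$ under the density $L_u$.*

*Proof.* Finite risk implies that $\sqrt n\{\hat\psi-\psi(P_0)\}$ is tight under $P_0$. Choose a subsequence along which it converges jointly with $G_n(F)$ for $F$ in a countable dense set. Joint convergence extends to all $F$ because $\operatorname{var}G_n(F)\le\|F\|^2$.

The last assertion now follows from (S1), Le Cam's third lemma and Lemma S1. It implies the inequality in (S4) whenever $Du$ is the score of a local sequence in some $\mathcal M_A$ with $A\in\mathcal A$. Lemma S2(a) and Fatou's lemma extend it to all $u\in\mathcal T_A$. ∎

## S2 Proofs of the main theorems

**Proof of Proposition 1.** By (S1) and Le Cam's third lemma, the statistics $G_n(F)$ are jointly asymptotically normal under $P_n$, with means $E(Fh)$ and covariance $\langle\cdot,\cdot\rangle_\tau$. Expansion (3.1) persists by contiguity. Lemma S1 completes the proof. ∎

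**Proof of Theorem 1.** (i) For $\tau<1$, the upper bound is Proposition 1 with $c=0$. For $\tau=1$, discard unlabeled observations so that their fraction tends to some $\tau'<1$, and let $\tau'\uparrow1$.

For the lower bound, take the sequences of Lemma S4 and write $2\Delta_n=\sqrt n\{\psi(P_n)-\psi(P_n')\}$. Projecting $\hat\psi$ onto the segment between the two targets increases neither loss. After this projection, truncation at any $M>4\Delta^2$ is eventually inactive. Pointwise minimization then shows that the average of the two risks is at least

$$
2\Delta_n^2\,E_{P_n'}\frac{\Lambda_n}{1+\Lambda_n}\ \longrightarrow\ \Delta^2E\{1-\tanh(a^2+aZ)\}.
$$

Let $(a,\Delta)\to(a_0,a_0\sqrt V)$ and take the supremum over $a_0$.

(ii) We use the testing argument of Donoho (1994). If $L<z_{1-\alpha}\sqrt V$, Lemma S4 gives a pair with $\Delta>L$ and $a<z_{1-\alpha}$. For large $n$ the interval cannot contain both targets. The two noncoverage probabilities therefore sum to at least $E_{P_n'}\min(1,\Lambda_n)$. This tends to $2\Phi(-a)>2\alpha$, a contradiction.

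(iii) We may assume that the limit law has a finite second moment, so that Lemma S5 applies. Let $Du$ be one of the scores provided by Lemma S2(a) for $A=\emptyset$ or $A=[d]$. Regularity gives $E(TL_{tu})=ET+t\langle\varphi,u\rangle_\tau$ for all real $t$. Differentiating at zero,

$$
E\{TG(u)\}=\langle\varphi,u\rangle_\tau .
$$

Both sides are linear and continuous in $u$. By Lemmas S2 and S3, the identity holds on all of $\mathcal H$. Taking $u=\varphi$ and applying the Cauchy–Schwarz inequality gives $\operatorname{var}(T)\ge V$. ∎

The next two proofs use a common construction. Suppose that $b_j\ne0$. Let $\Theta=\operatorname{var}(W)^{-1}$, and note that $\Theta_{j,d+1}=-b_j/\nu_S^2\ne0$. Define

$$
\zeta^+=e,\quad U^+=W_j,\qquad\qquad\zeta^-=(\Theta W)_j/\Theta_{j,d+1},\quad U^-=W_Y .
$$

Both forms $\zeta^\pm$ have coefficient one on $W_Y$. The form $\zeta^+$ is uncorrelated with $W_S$, so it is a linear combination of $\varepsilon_2$ and $\varepsilon_3$ for every $A$. The form $\zeta^-$ is uncorrelated with every coordinate of $W$ except $W_j$, so it is a linear combination of the coordinates of $\varepsilon_3$ when $j\notin A$. Consequently, for bounded, even, centered $g$,

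$$
\ell\zeta^+g(U^+)\in\mathcal C_A\ \text{ if }j\in A,\qquad\ell\zeta^-g(U^-)\in\mathcal C_A\ \text{ if }j\notin A.\tag{S5}
$$

**Proof of Theorem 2.**

**Step 1. Identify $R(\{A\})$.** Proposition 1 gives $R(\{A\})\le V_A$. Let $\varphi_A$ be the projection of $\varphi$ onto $\mathcal T_A$, so that $V_A=\|\varphi_A\|_\tau^2$. The reverse inequality is trivial if $V_A=0$, so suppose that $V_A>0$.

Take any estimator of finite risk over a family $\mathcal A$ containing $A$. Following Blyth (1951), average (S4) over $u=t\varphi_A/\sqrt{V_A}$ with $t\sim\mathcal N(0,\eta^{-1}-1)$, where $\eta\in(0,1)$. The posterior mean of $\langle\varphi,u\rangle_\tau$ is $(1-\eta)G(\varphi_A)$, and its posterior variance is $(1-\eta)V_A$. The prior average of $L_u$ is at least $\sqrt\eta$. Hence

$$
R(\hat\psi;\mathcal A)\ge(1-\eta)V_A+\sqrt\eta\,E\{T-(1-\eta)G(\varphi_A)\}^2.\tag{S6}
$$

Letting $\eta\to0$ gives $R(\{A\})=V_A$.

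**Step 2. Gaussian errors.** Here $\varepsilon_1,\varepsilon_2,\varepsilon_3$ are independent. Since the weights $g_2,g_3$ are centered, every $c\in\mathcal C_A$ is orthogonal in $L^2(P_0)$ to $\ell$ times any linear form in $W$. In particular, $\langle\varphi,c\rangle_\tau=E\{c\,\ell(W_Y-\tau b^\top W_S)\}=0$. Thus $V_A=V$ for all $A$. Part (i) follows because $V_A\le R(\mathcal A)\le V$ for $A\in\mathcal A$.

**Step 3. One role improves on $V$.** Let $W$ be non-Gaussian. We first recall why $E\{(\zeta^\pm)^2\mid U^\pm\}$ cannot be constant (Kelker, 1970). After standardization, the pair $(U^\pm,\zeta^\pm)$ has characteristic function $\chi(t^2+s^2)$, where $\chi$ is the characteristic generator of $W$. If the conditional variance were constant, differentiating twice in $s$ at zero would give $2\chi'=-\chi$. Then $W$ would be Gaussian.

The conditional variances are even. Hence there are bounded, even, centered $g^\pm$ with $\kappa^\pm=E\{(\zeta^\pm)^2g^\pm(U^\pm)\}\ne0$. Put $c^\pm=\ell\zeta^\pm g^\pm(U^\pm)$.

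The form $W_Y-\tau b^\top W_S$ equals $\zeta^+$ plus a linear function of $W_S$. It also equals $-\tau b_j(\Theta_{j,d+1}/\Theta_{jj})\zeta^-$ plus a linear function of the coordinates other than $W_j$. Therefore

$$
\langle\varphi,c^+\rangle_\tau=\kappa^+\ne0,\qquad\langle\varphi,c^-\rangle_\tau=-\tau b_j(\Theta_{j,d+1}/\Theta_{jj})\,\kappa^-\ne0 .
$$

For a small $\lambda$ of the appropriate sign, $\|\varphi+\lambda c^\pm\|_\tau^2<V$. By (S5) and Proposition 1, this proves the last statement of (ii). It also shows that $V_A<V$ for every $A$.

**Step 4. The known-role risk is unattainable under unknown roles.** If $V_A=0$, Theorem 1(i) gives $R(\mathcal A_*)>V_A$. Suppose that $V_A>0$ and, for a contradiction, that $R(\mathcal A_*)\le V_A$. For each $\eta\in(0,1)$, take an estimator with risk at most $V_A+\eta$ over $\mathcal A_*$, and let $T_\eta$ be its limit from Lemma S5. By (S6),

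$$
E\{T_\eta-(1-\eta)G(\varphi_A)\}^2\le\sqrt\eta\,(1+V_A).
$$

Thus $T_\eta-G(\varphi_A)\to0$ in probability as $\eta\to0$. The same holds under each fixed density $L_u$, because $EL_u^2=\exp(\|u\|_\tau^2)<\infty$.

By Step 3, $\varphi\ne\varphi_A$. Lemma S3 then gives $u\in\mathcal T_\emptyset\cup\mathcal T_{[d]}$ with $\beta=\langle\varphi_A-\varphi,u\rangle_\tau\ne0$. Under $L_u$, the variable $T_\eta-\langle\varphi,u\rangle_\tau$ converges in law to $\mathcal N(\beta,V_A)$. Fatou's lemma and (S4) give $V_A+\beta^2\le V_A$, a contradiction. ∎

**Proof of Theorem 3.** The covariance of $W$ is $(1-\pi+\pi\delta^2)\Sigma$. Hence $V\ge\nu_S^2$ is bounded away from zero, and the coefficients of $\zeta^\pm$ do not depend on $\delta$. It suffices to prove the upper bounds for $\tau<1$, since the case $\tau=1$ follows by discarding unlabeled observations. Constants $C$ depend only on $\Sigma$ and $\pi$.

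(i) Let $w^\pm=1\{|U^\pm|\le\delta\}/P_0(|U^\pm|\le\delta)$ and $c^\pm=\ell\zeta^\pm(w^\pm-1)$. The second mixture component gives $P_0(|U^\pm|\le\delta)\ge1/C$. Within each component, $\zeta^\pm$ and $U^\pm$ are independent, so

$$
E\big[(\zeta^\pm)^21\{|U^\pm|\le\delta\}\big]\le C(\delta+\delta^2).
$$

Thus $\|\zeta^\pm w^\pm\|^2\le C\delta$. Since $W_Y-\zeta^\pm$ is a function of $W_S$,

$$
\|\varphi+c^\pm\|_\tau^2\le2(1-\tau)\|W_Y-\zeta^\pm\|^2+2\|\zeta^\pm w^\pm\|^2\le C(1-\tau+\delta).\tag{S7}
$$

Now apply (S5) and Proposition 1.

(ii) By Theorem 1(i), only an upper bound is needed. We treat $\hat\psi_{c^+}$ and $\hat\psi_{c^-}$ as two candidate values and weigh them by the two-point Bayes rule (see Casella and Strawderman, 1981), with the SAEM estimator $\hat\psi_0$ as the observation. Put $\sigma=\sqrt{V/n}$ and

$$
\bar\psi=\frac{\hat\psi_{c^+}+\hat\psi_{c^-}}2,\qquad\hat a=\frac{\hat\psi_{c^+}-\hat\psi_{c^-}}{2\sigma},\qquad
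\tilde\psi=\bar\psi+\sigma\hat a\tanh\{\hat a(\hat\psi_0-\bar\psi)/\sigma\}.
$$

The rule is symmetric in the two candidates, so it suffices to consider a local sequence in some $\mathcal M_A$ with $j\in A$. By Proposition 1, the errors of $(\hat\psi_0,\hat\psi_{c^+},\hat\psi_{c^-})$, divided by $\sigma$, converge to $(Z,\xi_+,\xi_--2a)$ for some constant $a$. The variables $\xi_\pm$ are centered normal. By (S7), their variances tend to zero as $\delta\to0$ and $\tau\to1$. The normalized error of $\tilde\psi$ converges to

$$
\xi_+-K\Big(a+\frac{\xi_+-\xi_-}2,\ Z-\xi_+\Big),\qquad K(a,z)=a\{1-\tanh(a^2+az)\}.
$$

If $|a|\ge2|z|$, then $|K(a,z)|\le2|a|e^{-a^2}$. Otherwise $|K(a,z)|\le4|z|$. Hence $|K(a,z)|\le1+4|z|$, and $K$ is uniformly continuous on each strip $\mathbb R\times[-L,L]$. The second moment of the limit is therefore $EK(a,Z)^2+o(1)$, uniformly in $a$.

Finally, put $\Lambda=\exp(-2a^2-2aZ)$ and $q=\Lambda/(1+\Lambda)$, so that $K(a,Z)=2aq$. Under the density $\Lambda$, the variable $1/\Lambda$ has the original law of $\Lambda$. Thus $Eq^2=E\{\Lambda(1-q)^2\}$. Since $q^2+\Lambda(1-q)^2=q$, we obtain $2Eq^2=Eq$. It follows that $EK(a,Z)^2=2a^2Eq\le\rho$. ∎

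**Proof of Theorem 4.**

**Step 1. Upper bounds.** Let $\mu\in\mathbb R^p$ collect the stratum means of $S$. On $H$, $S=\pm2$ forces $Y=\pm1$. Under $\mathcal P_{\rm pre}$, linearity therefore gives $E(Y\mid X,S)=S/2$, and so $\theta=\mu/2$. Likewise $Y=\pm2$ forces $S=\pm1$. Under $\mathcal P_{\rm post}$ we get $E(S\mid X,Y)=Y/2$, and so $\theta=2\mu$.

The unbiased estimator $\hat\mu=(p/N')\sum_iX_iS_i$, based on $N'$ observations, satisfies $p^{-1}E_P\|\hat\mu-\mu\|_2^2\le4p/N'$. With $N'=N$, the estimators $\hat\mu/2$ and $2\hat\mu$ give the upper bounds for a known role.

For an unknown role, reserve $n'=\lfloor n/2\rfloor\ge n/3$ labeled observations and form $\check\theta=(p/n')\sum_iX_iY_i$ from them. This estimator is unbiased, with covariance at most $(4p/n')I_p$. Compute $\hat\mu$ from the remaining $N'\ge N/2$ observations, and let $J$ be the orthogonal projection onto its span. Write $\theta=\lambda\mu$ with $\lambda\in\{1/2,2\}$. Then

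$$
\|J\check\theta-\theta\|_2^2=\|J\theta-\theta\|_2^2+\|J(\check\theta-\theta)\|_2^2\le\lambda^2\|\hat\mu-\mu\|_2^2+\|J(\check\theta-\theta)\|_2^2 .
$$

The matrix $J$ has rank at most one and is independent of $\check\theta$. Hence the risk of $J\check\theta$ is at most $16p/N'+4/n'\le32p/N+12/n$.

**Step 2. Two families of laws.** For $|t|\le1/12$, define two laws on $H$ by adding the following amounts to the uniform masses $1/6$.

| $(s,y)$ | $(2,1)$ | $(1,2)$ | $(1,-1)$ | $(-1,1)$ | $(-1,-2)$ | $(-2,-1)$ |
|---|---|---|---|---|---|---|
| $Q_t$ | $t$ | $0$ | $0$ | $0$ | $0$ | $-t$ |
| $Q_t'$ | $t$ | $t$ | $-t$ | $t$ | $-t$ | $-t$ |

Under $Q_t$ we have $E(Y\mid S)=S/2$ and $EY=2t$. Under $Q_t'$ we have $E(S\mid Y)=Y/2$ and $EY=8t$. The law of $S$ is the same under both.

We use Le Cam's two-point inequality. If two targets are at distance $\Delta$ and the two laws of the data are at total variation distance at most $1/2$, then the average squared-error risk is at least $\Delta^2/8$. By Pinsker's inequality, it suffices that the Kullback–Leibler divergence be at most $1/2$.

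**Step 3. The term $1/n$.** Take $t=1/(12\sqrt n)$. Compare the law that uses $Q_t$ in every stratum with the law that uses $Q_t'$ in every stratum. The unlabeled data have the same distribution under both, so the divergence is at most $n\chi^2(Q_t'\,\|\,Q_t)=24nt^2=1/6$. The targets satisfy $p^{-1}\|\theta-\theta'\|_2^2=36t^2=1/(4n)$. This gives the lower bound $1/(32n)$.

**Step 4. The term $p/N$.** We use Assouad's method. Reveal all $N$ outcomes, and take $t=\sqrt{p/N}/24$. Assign $Q_t$ or $Q_{-t}$ to each stratum independently with equal probabilities. All masses are at least $1/12$, so $\chi^2(Q_t\,\|\,Q_{-t})\le288t^2$. Changing the sign in one stratum therefore gives a divergence of at most $288Nt^2/p=1/2$, and it changes the corresponding coordinate of $\theta$ by at least $4t$.

Applying the two-point inequality to each coordinate shows that the Bayes risk is at least $2t^2=p/(288N)$. This proves the bound for $\mathcal P_{\rm pre}$, and hence for the union. The same estimates hold for $Q_{\pm t}'$, which proves the bound for $\mathcal P_{\rm post}$. ∎
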